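\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{\scshape\LARGE Trek packings for $P$-stationary processes:\\
\large Causal effect identification\\ without first recovering the spectrum}
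\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental processes identify causal effects between time series through linear equations in the spectral density. For $P$-stationary structural vector autoregressive (SVAR) processes with periodically missing observations, a recent theorem of Reiter applies when every cross-covariance behind these equations is observed at all lags. We remove this requirement. Each instrument receives a capacity between $0$ and the period $R$ of the sampling pattern, and we ask for a packing of treks that respects these capacities. Such a packing can be found by a maximum flow computation. It determines the effects up to finitely many choices, and one unit of slack makes them rational functions of the observational spectrum. Reiter's criterion is the case in which all capacities equal $R$, while the new criterion can succeed when no covariance sequence is observed at all lags. For confounded treatments with direct instruments and sufficiently many lags, we prove that a packing is also necessary, and that the slack cannot be dropped in general.
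\end{abstract}

\section{Introduction}
A causal effect that is confounded by hidden variables can often be identified with the help of an instrument, that is, a variable that is associated with the cause and uncorrelated with everything else acting on the outcome. For linear time series, this idea is most easily expressed in the frequency domain. There the effect of a process $w$ on a process $y$ is a rational function $h$, and an instrument $x$ yields the equation $S_{y,x}=hS_{w,x}$ between two entries of the spectral density.

When observations are periodically missing, these entries need not be available. Reiter \cite{reiter} developed a graphical framework for this problem, based on SVAR processes whose coefficients vary with period $P$. If the sampling pattern repeats after $R$ such periods, each entry of the spectrum splits into $R$ coordinates, one for each residue class of lags, and the pattern decides which of them are observed. The main result of that work \cite[Theorem 18]{reiter} identifies the effects on a target from instruments that are joined to its parents by non-intersecting treks. It requires that \emph{all} $R$ coordinates of \emph{all} entries in the instrumental equations be observed. An instrument that misses a single coordinate cannot be used. How to combine such instruments is raised as an open problem at the end of \cite[Section 5]{reiter}.

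In this paper, we treat the missing coordinates as further unknowns, which makes the instrumental equations bilinear. An instrument supplies $R$ scalar equations, and its \emph{surplus} is $R$ minus the number of its missing coordinates. Under a condition on the lags of that instrument alone, the whole surplus can be used as a capacity in a flow problem on the summary graph. We call a flow that sends $R$ units to every parent of interest a \emph{trek packing}. Our main result (Theorem \ref{thm:main}) states that a packing determines the effects up to finitely many choices. It states further that they are rationally identifiable if each instrument whose equations are not linear can give up one unit of capacity. The theorem holds for every $P$, every sampling pattern and every time series graph, including those with feedback and latent processes. It contains the criterion of \cite{reiter} as the case in which no coordinate is missing (Remark \ref{rem:reiter}).

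We also show that this way of counting is exact when there are sufficiently many lags. Without a packing, the instrumental equations have infinitely many solutions, whatever the summary graph (Proposition \ref{prop:exact}). For confounded treatments with direct instruments, even the entire observational spectrum does not then determine the effects frequency by frequency (Theorem \ref{thm:converse}).

As an illustration, let $w$ and $y$ be confounded, let $x_1,\dots,x_n$ be instruments for the link $w\to y$, and suppose that there are sufficiently many lags. All of these processes are recorded for two time steps, then missed for two, and so on. No covariance at a lag congruent to $2$ modulo $4$ is observed, so the criterion of \cite{reiter} fails for every $n$. We will see in Example \ref{ex:boundary} that one instrument leaves infinitely many candidates for the effect, that two instruments determine it as a root of an irreducible quadratic equation, and that three identify it rationally.

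Section \ref{sec:prelim} recalls the model and the notions of identifiability. In Section \ref{sec:der}, we construct derivations that rescale the cross-spectra of a single instrument. Section \ref{sec:id} contains the criterion, its proof and the converse results, and Section \ref{sec:disc} lists what remains open. Four computations are carried out in the appendix.

\subsection{Related work}
The model, the observational structures and the notion of rational identifiability are those of \cite{reiter}, which is the closest earlier work. For independent observations, instrumental sets go back to \cite{brito}, the description of ranks by treks to \cite{std,dst}, and flow-based half-trek criteria to \cite{fdd}; see \cite{barber,hsrdg} for extensions to latent factors. Trek separation and the latent factor half-trek criterion were carried over to the spectrum of an SVAR process in \cite{rwgr}. Instrumental arguments in the time domain appear in \cite{thams,hrg}. In these works a variable is either completely observed or latent. In that situation our criterion is the usual one for instrumental sets, and we do not extend the half-trek criteria.

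The recovery of a spectrum from periodically missing data is a classical topic \cite{jones}. Sampling patterns whose differences cover all residues are known in signal processing as circular sparse rulers \cite{arl}. The literature on mixed frequencies obtains identification from a known finite order \cite{anderson,zadrozny,mlikota} or from non-Gaussian noise \cite{tank}. It uses the process at all frequencies jointly, whereas the formulas sought here and in \cite{reiter} involve one frequency and its aliases. When only the outcome is incomplete, our equations are linear and resemble those used in system identification with lifted or slowly sampled outputs \cite{yin,haren}. Optimal counting conditions for a related bilinear problem, blind gain and phase calibration, are given in \cite{llb}.

Two ideas in our proofs come from other fields. Proposition \ref{prop:rank} differentiates a linear relation at a point of maximal rank, as in Flanders' work on spaces of matrices of bounded rank \cite{flanders}, and its conclusion has the form of the formula for generic points on flats in \cite{lovasz}. The passage from finitely many solutions to a single one adapts the equilibrium stress argument for generic global rigidity, due to Connelly \cite{connelly} and refined in \cite{ght}.

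\subsection{Basic notation}
We write $[p,q]$ for the integers from $p$ to $q$, and identify $\Z/R$ with $[0,R-1]$. The submatrix of $M$ with rows $A$ and columns $B$ is $M_{A,B}$. For vectors, $\xi\cdot s=\sum_w\xi_ws_w$, and for numbers $c_x$ we put $c(A)=\sum_{x\in A}c_x$. If $g$ is a rational function of $z$, then $g^*(z)=g(1/z)$. On matrices, this operation acts entry-wise, without transposition.

\section{Preliminaries}\label{sec:prelim}
\subsection{Directed graphs}
Directed paths may be trivial and do not repeat vertices. In particular, each vertex is its own descendant. A \emph{trek} from $x$ to $w$ is a pair of directed paths with a common first vertex, the \emph{left side} ending in $x$ and the \emph{right side} ending in $w$.

The \emph{doubled graph} has two vertices $a^L,a^R$ and a link $a^L\to a^R$ for each vertex $a$, together with links $b^L\to a^L$ and $a^R\to b^R$ for each link $a\to b$. Treks from $x$ to $w$ correspond to its directed paths from $x^L$ to $w^R$. We denote by $\rho(A,W)$ the largest number of vertex-disjoint paths from $A^L$ to $W^R$. By Menger's theorem, this is also the smallest size of a set of vertices that meets all such paths.

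\subsection{$P$-stationary SVAR processes}
Let $V$ be a finite set of processes. If each process is split into its $P$ periodic subprocesses, and time is counted in cycles of $P$ steps, then a $P$-stationary SVAR process becomes a stationary one indexed by $\V=V\times[0,P-1]$:
\[
\X_b(t)=\sum_{a\in\V}\sum_{k\in L_{a,b}}\phi_{a,b}(k)\,\X_a(t-k)+\eta_b(t).
\]
The $\eta_b$ are independent white noise processes with variances $\omega_b$. The time series graph $\G$ specifies the finite \emph{lag sets} $L_{a,b}\subset\Z_{\geq0}$, where $0\notin L_{a,a}$. The \emph{summary graph} has a link $a\to b$ if $a\neq b$ and $L_{a,b}\neq\emptyset$. All graphical terms refer to the summary graph unless we name the process graph $G$.

We regard the parameters as indeterminates and work in the field $\K=\R(\Phi,\Omega,z)$. With $\Omega=\mathrm{diag}(\omega_a)$, put
\[
\varphi_{a,b}=\sum_{k\in L_{a,b}}\phi_{a,b}(k)z^k,\qquad \Psi=I-\varphi,\qquad T=\Psi^{-1},\qquad S=T^\top\Omega\,T^*.
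\]
For stable parameters, $S_{a,b}=\sum_k\mathrm{Cov}(\X_a(t),\X_b(t-k))z^k$ is the spectrum. The entry $T_{a,b}$ is non-zero exactly when $b$ is a descendant of $a$. The following is a form of the trek separation theorem \cite{std,dst,rwgr}. A short proof that allows for cycles is included in Appendix \ref{app:trek}.

\begin{lemma}\label{lem:trek}
For all $A,W\subseteq\V$, the rank of $S_{W,A}$ over $\K$ is $\rho(A,W)$.
\end{lemma}

Fix a target $y=(v,n)\in\V$. Let $Y$ be the set of vertices from which $y$ is reached by a directed path inside $\{v\}\times[0,P-1]$, and let $f=(\Psi_{Y,Y})^{-1}$. For $P=1$ we have $Y=\{y\}$. The parents $\pa_G(y)$ of $y$ on the process graph are the vertices outside $Y$ with a link into $Y$, and their \emph{link functions} are
\begin{equation}\label{eq:link}
h_{a,y}=\sum_{b\in Y}\varphi_{a,b}f_{b,y}.
\end{equation}
Restricting $T\Psi=I$ to the columns in $Y$ and multiplying by $f$ gives $T_{b,y}=\sum_aT_{b,a}h_{a,y}+f_{b,y}$, where $f_{b,y}=0$ for $b\notin Y$. Hence, for every $x\in\V$,
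\begin{equation}\label{eq:structural}
S_{y,x}=\sum_{a\in\pa_G(y)}h_{a,y}S_{a,x}+\sum_{b\in Y}f_{b,y}\,\omega_b\,T^*_{b,x}.
\end{equation}

\subsection{Temporally incomplete observations}
An \emph{observational structure} consists of an integer $R\geq1$ and sets $J_a\subseteq\Z/R$, such that $\X_a(t)$ is observed if and only if $t\bmod R\in J_a$. Latent vertices have $J_a=\emptyset$. Every semi-periodic structure of \cite{reiter} has this form.

Let $\K_0=\R(\Phi,\Omega,z^R)$. Each $g\in\K$ has a unique expansion
\[
g=\sum_{d=0}^{R-1}g^{[d]}z^d,\qquad g^{[d]}\in\K_0,
\]
and we call the $g^{[d]}$ its \emph{coordinates}. The term $S_{a,b}^{[d]}z^d$ collects the covariances at the lags congruent to $d$, which are observed exactly when $d\in J_a-J_b$. We put $D_{a,b}=J_a-J_b$ if some trek joins $a$ and $b$. Otherwise $S_{a,b}$ is known to vanish, and we put $D_{a,b}=\Z/R$. The coordinates $S^{[d]}_{a,b}$ with $d\in D_{a,b}$ are called \emph{observed}. Let $\F_0\subseteq\K_0$ be the field they generate over $\R(z^R)$, and let $\F=\F_0(z)$. An element of $\K$ lies in $\F$ if and only if its coordinates lie in $\F_0$.

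\begin{definition}[Identifiability]\label{def:id}
A link function is \emph{rationally identifiable} if it lies in $\F$, and \emph{algebraically identifiable} if it is algebraic over $\F$.
\end{definition}

Up to powers of $z$, the non-zero observed coordinates are the non-zero entries of the inflated observational spectrum of \cite{reiter}. The first notion is therefore the one used there, with coefficients in $\R(z)$ as in \cite[Proposition 12]{reiter}. For almost all parameters and frequencies, it provides a formula for the value of the link function. The second notion provides a finite list of candidates.

\section{Derivations in the frequency domain}\label{sec:der}
From now on, subspaces, bases and dimensions are taken over $\K_0$ unless another field is named. Thus $\dim\K=R$. We write $\ell(g)=g^{[0]}$, so that $g^{[d]}=\ell(z^{-d}g)$. The bilinear form $(g,g')\mapsto\ell(gg')$ is non-degenerate, and $U^\perp$ denotes the orthogonal complement of a subspace $U\subseteq\K$.

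\subsection{Derivations}
By a \emph{derivation} we mean a $\K_0$-linear combination $\partial$ of the partial derivatives with respect to the parameters $\phi_{a,b}(k)$ and $\omega_a$. It satisfies $\partial z=0$ and $(\partial g)^{[d]}=\partial(g^{[d]})$. It need not commute with $*$, and $\partial g^*$ always stands for $\partial(g^*)$. We use three standard facts about fields of characteristic zero.

\begin{lemma}\label{lem:fields}
Let $\R(z^R)\subseteq\E'\subseteq\E\subseteq\K_0$ be fields, and let $\theta_1,\dots,\theta_n\in\E$.
\begin{enumerate}
\item[(i)] An element of $\K_0$ is algebraic over $\E$ if and only if it is annihilated by every derivation that annihilates $\E$.
\item[(ii)] The space of all $b\in\K_0^n$ such that $\sum_ib_i\,\partial\theta_i=0$ for every derivation $\partial$ is spanned by vectors in $\E^n$.
\item[(iii)] Consider the vectors $b\in\K_0^n$ with $\sum_ib_i\theta_i=0$ whose entries are algebraic over $\E'$. Each of them is a linear combination of such vectors that lie in $\E^n$.
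\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Jacobian criterion \cite[Chapter VIII, \S5]{lang}.

For (ii), let $\theta_1,\dots,\theta_r$ be a maximal subfamily that is algebraically independent over $\R(z^R)$. Its gradients are linearly independent, so the space has dimension at most $n-r$. For $j>r$, differentiating the minimal polynomial of $\theta_j$ over $\R(z^R)(\theta_1,\dots,\theta_r)$ gives a relation $\partial\theta_j=\sum_{i\leq r}b_{ji}\,\partial\theta_i$ with $b_{ji}\in\E$. These $n-r$ relations form a basis.

For (iii), let $\E''$ be the algebraic closure of $\E'$ in $\E$, and write $\E''(b_1,\dots,b_n)=\E''(\tau)$. The minimal polynomial of $\tau$ over $\E$ divides the one over $\E''$. Its coefficients are therefore algebraic over $\E''$, and the two polynomials coincide. If $e$ is their degree, then $b=\sum_{j<e}\tau^jb^{(j)}$ with $b^{(j)}\in(\E'')^n$. As $1,\dots,\tau^{e-1}$ are independent over $\E$, each $b^{(j)}$ satisfies $\sum_ib^{(j)}_i\theta_i=0$.
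\end{proof}

A lag set is called \emph{rich} if it contains at least two lags from every residue class modulo $R$. For example, $[1,2R]$ is rich.

\begin{lemma}\label{lem:rich}
If $L_{a,b}$ is rich and $\mu,\nu\in\K$, then some derivation involving only the parameters $\phi_{a,b}(k)$ satisfies $\partial\varphi_{a,b}=\mu$ and $\partial\varphi^*_{a,b}=\nu$.
\end{lemma}
\begin{proof}
We must show that the vectors $(z^k,z^{-k})$, $k\in L_{a,b}$, span $\K^2$. If $k\neq k'$ are congruent modulo $R$, then $z^{k'-k}$ and $z^{k-k'}$ are distinct elements of $\K_0$. So the two corresponding vectors span $z^k\K_0\times z^{-k}\K_0$. Now sum over the residue classes.
\end{proof}

\subsection{Rescaling an instrumental process}
Fix a non-empty set $W\subseteq\pa_G(y)$ of parents whose effects we wish to identify, and put $W^+=W\cup\{y\}$. The remaining parents may be latent.

\begin{definition}[Admissible instruments]\label{def:adm}
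A set $X\subseteq\V$ is \emph{admissible} if (i) it contains no descendant of a vertex in $Y$, and (ii) no trek joins it to $\pa_G(y)\setminus W$.
\end{definition}

In what follows, $X$ is admissible. We write
\[
h=(h_{w,y})_{w\in W},\qquad g=(-h,1)\in\K^{W^+},\qquad s_x=(S_{w,x})_{w\in W},\qquad \sigma_x=(S_{v,x})_{v\in W^+}.
\]
Equation \eqref{eq:structural} then reduces to the \emph{instrumental equations}
\begin{equation}\label{eq:iv}
S_{y,x}=h\cdot s_x,\qquad\text{equivalently}\qquad g\cdot\sigma_x=0\qquad(x\in X).
\end{equation}
Differentiating them gives, for every derivation,
\begin{equation}\label{eq:div}
g\cdot\partial\sigma_x=\partial h\cdot s_x.
\end{equation}

\begin{definition}[Flexible instruments]\label{def:flex}
An instrument $x\in X$ is \emph{autonomous} if it has no parent, and no descendant in $X\setminus\{x\}$. It is \emph{flexible} if one of the following holds:
\begin{enumerate}
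\item[(F1)] $L_{x,x}$ is rich, and so is $L_{x,b}$ for every link $x\to b$;
\item[(F2)] $x$ is autonomous and $[1,R-1]\subseteq L_{x,x}$.
\end{enumerate}
It is \emph{weakly flexible} if it is autonomous and $1\in L_{x,x}$.
\end{definition}

Only the lags issuing from $x$ enter this definition. If one knows just the summary graph, and so allows the lags $1,\dots,p$ on all links and auto-dependencies, then (F1) holds for every instrument as soon as $p\geq2R$.

We call a derivation \emph{local to $x$} if $\partial h=0$ and $\partial\sigma_{x'}=0$ for all $x'\in X\setminus\{x\}$. The next lemma is proved in Appendix \ref{app:scale}.

\begin{lemma}\label{lem:scale}
Let $x\in X$.
\begin{enumerate}
\item[(i)] If $x$ is flexible, then for every $\mu\in\K$ there is a derivation local to $x$ with $\partial\sigma_x=\mu\sigma_x$.
\item[(ii)] If $x$ is weakly flexible, then there are a derivation $\partial$ local to $x$ and a basis $\mu_0,\dots,\mu_{R-1}$ of $\K$ such that $\partial^k\sigma_x=\mu_k\sigma_x$ for all $k\in[0,R-1]$.
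\end{enumerate}
\end{lemma}

\section{Identification under temporally incomplete observations}\label{sec:id}
\begin{question}
If some coordinates of the vectors $\sigma_x$ are missing, when do the instrumental equations still determine $h$?
\end{question}
We first introduce the graphical condition that answers this question. We then translate it into the surjectivity of a linear map, from which we derive the main theorem.

\subsection{Trek packings}
\begin{definition}[Surplus and capacity]
For $v\in W^+$ and $x\in X$, let $m_{v,x}=R-|D_{v,x}|$ be the number of missing coordinates of $S_{v,x}$. The \emph{surplus} $c_x$ and the \emph{capacity} $\kappa_x$ of $x$ are
\[
c_x=\max\Big\{0,\;R-\sum_{v\in W^+}m_{v,x}\Big\},\qquad
\kappa_x=\begin{cases}
c_x&\text{if $c_x=R$ or $x$ is flexible},\\
\min\{c_x,1\}&\text{otherwise, if $x$ is weakly flexible},\\
0&\text{in all other cases}.
\end{cases}
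\]
\end{definition}

\begin{definition}[Trek packing]
A \emph{trek packing} is a list of $R|W|$ treks from $X$ to $W$, repetitions allowed, such that every vertex lies on at most $R$ left sides and on at most $R$ right sides, and at most $\kappa_x$ left sides end in $x$, for each $x\in X$. The packing \emph{spares} $x$ if fewer than $\kappa_x$ left sides end in $x$.
\end{definition}

\begin{lemma}\label{lem:flow}
A trek packing exists if and only if
\begin{equation}\label{eq:cut}
R\,\rho(A,W)+\kappa(X\setminus A)\geq R|W|\qquad\text{for all }A\subseteq X.
\end{equation}
If some packing spares $x$, then \eqref{eq:cut} is strict whenever $x\notin A$.
\end{lemma}
\begin{proof}
Give every vertex of the doubled graph capacity $R$. Join a source to each $x^L$ by a link of capacity $\kappa_x$, join $W^R$ to a sink, and leave all other links unbounded. A packing exists exactly when there is an integral flow of value $R|W|$. A finite cut consists of the source links of some set $X\setminus A$ together with a set of vertices separating $A^L$ from $W^R$. So the first claim is the max-flow min-cut theorem. The second follows by applying it with $\kappa_x-1$ in place of $\kappa_x$.
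\end{proof}

\subsection{A rank formula for incomplete instruments}
The missing part of $S_{v,x}$ lies in the space $U_{v,x}$ spanned by the $z^d$ with $d\notin D_{v,x}$. Its complement $U_{v,x}^\perp$ is spanned by the $z^{-d}$ with $d\in D_{v,x}$. The missing parts enter the equation of $x$ through the space
\[
N_x=\sum_{v\in W^+}g_vU_{v,x}\subseteq\K,\qquad\dim N_x\leq R-c_x.
\]
The space $N_x^\perp$ is defined by linear equations over the field that the coordinates of $h$ generate over $\R(z^R)$. We choose $\kappa_x$ independent elements of $N_x^\perp$ with coordinates in that field, and let $C_x$ be their span. A derivation with $\partial h=0$ annihilates the chosen elements, and thus maps $C_x$ into itself. Consider the $\K_0$-linear map
\[
\Gamma:\bigoplus_{x\in X}C_x\longrightarrow\K^W,\qquad\alpha\longmapsto\sum_{x\in X}\alpha_xs_x.
\]
Borrowing a word from rigidity theory, we call $x$ \emph{stressed} if $\alpha_x\neq0$ for some $\alpha\in\ker\Gamma$.

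\begin{proposition}\label{prop:rank}
If $A$ is the set of stressed instruments, then $\rank\Gamma=R\,\rho(A,W)+\kappa(X\setminus A)$.
\end{proposition}
\begin{proof}
Put $E=\sum_{x\in A}C_xs_x$. We claim that $\K s_x\subseteq E$ for every $x\in A$. This is clear if $\kappa_x=R$, since then $C_x=\K$. Otherwise $x$ is flexible, or it is weakly flexible with $\kappa_x=1$. Choose $\alpha\in\ker\Gamma$ with $\alpha_x\neq0$. By definition, $\alpha$ is supported on $A$.

Suppose $x$ is flexible, and let $\mu\in\K$. Applying the derivation of Lemma \ref{lem:scale}(i) to $\sum_{x'\in A}\alpha_{x'}s_{x'}=0$ gives
\[
\mu\,\alpha_xs_x=-\sum_{x'\in A}(\partial\alpha_{x'})s_{x'}\in E.
\]
As $\mu$ is arbitrary and $\alpha_x\neq0$, the claim follows.

Suppose $x$ is weakly flexible, and let $\gamma$ be the chosen generator of $C_x$. The relation $\alpha$ shows that $\gamma s_x$ lies in $E'=\sum_{x'\in A\setminus\{x\}}C_{x'}s_{x'}$. The derivation of Lemma \ref{lem:scale}(ii) annihilates $\gamma$ and maps $E'$ into itself. Hence $\gamma\mu_ks_x\in E'$ for all $k$, and the claim follows again.

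Thus $E$ is the $\K$-span of the $s_x$ with $x\in A$, and $\dim E=R\,\rho(A,W)$ by Lemma \ref{lem:trek}. Since the kernel of $\Gamma$ is supported on $A$, it has dimension $\kappa(A)-\dim E$. Subtracting this from $\kappa(X)$ gives the formula.
\end{proof}

When only coordinates of the $S_{y,x}$ are missing and $\kappa=c$, the map $\Gamma$ is represented by a submatrix of the embedded spectrum of \cite{reiter}. Proposition \ref{prop:rank} then extends the invertibility criterion of that paper to these submatrices.

\begin{corollary}\label{cor:onto}
Suppose a trek packing exists. Then every instrument that is spared by some packing is stressed. Moreover, if $\xi\in\K^W$ satisfies $\xi\cdot s_x\in N_x$ for all $x$ with $\kappa_x>0$, then $\xi=0$.
\end{corollary}
\begin{proof}
We have $\rank\Gamma\leq R|W|$. By Proposition \ref{prop:rank} and Lemma \ref{lem:flow}, the map $\Gamma$ is therefore onto, and the set of stressed instruments satisfies \eqref{eq:cut} with equality. So this set contains every spared instrument. If $\xi$ is as stated, then $\ell(\xi\cdot\Gamma\alpha)=\sum_x\ell(\alpha_x\,\xi\cdot s_x)=0$ for all $\alpha$, because $C_x\subseteq N_x^\perp$. Surjectivity of $\Gamma$ gives $\xi=0$.
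\end{proof}

\subsection{Identification with trek packings}
\begin{theorem}\label{thm:main}
Consider any $P$-stationary time series graph and any observational structure. Let $y\in\V$ and $W\subseteq\pa_G(y)$, and let $X$ be an admissible set for which a trek packing exists.
\begin{enumerate}
\item[(a)] The link functions $h_{w,y}$, $w\in W$, are algebraically identifiable.
\item[(b)] Let $X_1$ be the set of all $x\in X$ such that $\kappa_x>0$ and $m_{w,x}>0$ for some $w\in W$. If each $x\in X_1$ is spared by some trek packing, then these link functions are rationally identifiable.
\end{enumerate}
\end{theorem}

The packing in (b) may depend on $x$, and the hypotheses can be checked by at most $|X|+1$ maximum flow computations. If $X_1$ is empty, no slack is needed, and $h$ is the unique solution of an explicit linear system. Otherwise, our proof shows that a rational formula exists but does not give it in closed form.

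\begin{proof}
(a) Let $\partial$ annihilate the observed coordinates of all $\sigma_x$, $x\in X$. Then $\partial S_{v,x}\in U_{v,x}$, so \eqref{eq:div} gives $\partial h\cdot s_x\in N_x$ for all $x$. Corollary \ref{cor:onto} implies $\partial h=0$. By Lemma \ref{lem:fields}(i), we obtain the following statement, which is stronger than (a):
\begin{itemize}
\item[($\dagger$)] The coordinates of $h$ are algebraic over the field generated over $\R(z^R)$ by the observed coordinates of the vectors $\sigma_x$, $x\in X$.
\end{itemize}

(b) For each $x\in X_1$, we will construct a $\K$-subspace $M_x\subseteq\K^{W^+}$ such that
\begin{equation}\label{eq:M}
M_x\text{ is spanned by vectors in }\F^{W^+},\qquad M_x\cdot\sigma_x=0,\qquad g\in M_x.
\end{equation}
For any $x\in X$, put $B_x=\prod_{v\in W^+}U_{v,x}^\perp$. An element $\beta\in B_x$ has entries $\beta_v=\sum_{d\in D_{v,x}}b_{v,d}z^{-d}$ with $b_{v,d}\in\K_0$. The expressions
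\begin{equation}\label{eq:pair}
\ell(\beta\cdot\sigma_x)=\sum_{v,d}b_{v,d}\,S^{[d]}_{v,x},\qquad
\ell(\beta\cdot\partial\sigma_x)=\sum_{v,d}b_{v,d}\,\partial S^{[d]}_{v,x}
\end{equation}
involve observed coordinates only. Also, $\gamma g\in B_x$ for every $\gamma\in C_x$, since $C_x\subseteq N_x^\perp$. Now let $x\in X_1$. Then $c_x<R$, so one of the following two cases applies.

\emph{Case 1: $x$ is flexible.} Define
\[
\mathcal R=\Big\{(\beta_{x'})\in\prod_{x'\in X}B_{x'}\;\Big|\;\sum_{x'\in X}\ell(\beta_{x'}\cdot\partial\sigma_{x'})=0\text{ for every derivation }\partial\Big\},
\]
and let $M_x$ be the $\K$-span of the components $\beta_x$ of the elements of $\mathcal R$. By \eqref{eq:pair} and Lemma \ref{lem:fields}(ii) with $\E=\F_0$, the space $\mathcal R$ is spanned by families with entries in $\F$. This is the first property in \eqref{eq:M}. Inserting the derivations of Lemma \ref{lem:scale}(i) gives $\ell(\mu\,\beta_x\cdot\sigma_x)=0$ for all $\mu\in\K$, which is the second. For the third, Corollary \ref{cor:onto} provides $\alpha\in\ker\Gamma$ with $\alpha_x\neq0$. By \eqref{eq:div}, every derivation satisfies
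\[
\sum_{x'}\ell(\alpha_{x'}\,g\cdot\partial\sigma_{x'})=\ell(\partial h\cdot\Gamma\alpha)=0.
\]
Thus $(\alpha_{x'}g)_{x'}\in\mathcal R$, and $g\in M_x$.

\emph{Case 2: $x$ is weakly flexible and $\kappa_x=1$.} Removing $x$ from $X$ does not lower the other capacities, so a packing that spares $x$ is a packing for $X\setminus\{x\}$. Let $\E'$ be generated over $\R(z^R)$ by the observed coordinates of the $\sigma_{x'}$ with $x'\neq x$. By ($\dagger$), the coordinates of $h$ are algebraic over $\E'$. Let $M_x$ be the $\K$-span of
\[
\mathcal R_x=\{\beta\in B_x\mid\ell(\beta\cdot\sigma_x)=0\text{ and the coordinates of $\beta$ are algebraic over }\E'\}.
\]
The first property in \eqref{eq:M} follows from \eqref{eq:pair} and Lemma \ref{lem:fields}(iii) with $\E=\F_0$. The derivation of Lemma \ref{lem:scale}(ii) annihilates $\E'$, and hence every $\beta\in\mathcal R_x$. Applying it $k$ times to $\ell(\beta\cdot\sigma_x)=0$ gives $\ell(\mu_k\,\beta\cdot\sigma_x)=0$. Since the $\mu_k$ form a basis, $\beta\cdot\sigma_x=0$. Finally, if $\gamma$ is the chosen generator of $C_x$, then $\gamma g\in\mathcal R_x$ by \eqref{eq:iv}. So $g\in M_x$.

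\emph{Conclusion.} Let $X_0$ consist of the instruments outside $X_1$ with positive capacity. For these, $s_x\in\F^W$. Consider the following conditions on $h'\in\K^W$:
\begin{equation}\label{eq:system}
S_{y,x}-h'\cdot s_x\in U_{y,x}\quad(x\in X_0),\qquad(-h',1)\in M_x\quad(x\in X_1).
\end{equation}
The conditions of the first kind involve only observed coordinates, and each $M_x$ is cut out by linear equations over $\F$. Therefore \eqref{eq:system} is a system of affine linear equations over $\F_0$ in the coordinates of $h'$. It is solved by $h$. If $h'$ is any solution, then $(h-h')\cdot s_x=(-h',1)\cdot\sigma_x$ lies in $U_{y,x}\subseteq N_x$ for $x\in X_0$, and it vanishes for $x\in X_1$. Corollary \ref{cor:onto} gives $h'=h$. The unique solution of a linear system over $\F_0$ has its entries in $\F_0$, so $h\in\F^W$.
\end{proof}

\begin{remark}\label{rem:reiter}
In \cite[Theorem 18]{reiter}, one has $W=\pa_G(y)$, all $m_{v,x}$ vanish, and there are $|W|$ non-intersecting treks from $X$ to $W$. Then $\kappa_x=R$ whatever the lags, $X_1$ is empty, and $R$ copies of each trek form a packing. So Theorem \ref{thm:main}(b) applies to every admissible $X$ of this kind.

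For $P=1$, admissibility is exactly the hypothesis of \cite{reiter} that $X$ contains no descendant of $y$ on $G$. For $P>1$, that hypothesis has to be read as Definition \ref{def:adm}(i). Indeed, the proof in \cite{reiter} rests on \eqref{eq:iv}, and \eqref{eq:structural} shows that \eqref{eq:iv} is equivalent to Definition \ref{def:adm}(i) when $W=\pa_G(y)$. For instance, if the summary graph has the links $(u,0)\to(v,1)\to(v,0)$, then $x=(v,1)$ is not a descendant of $y=(v,0)$ on $G$, but it violates \eqref{eq:iv}.
\end{remark}

\begin{example}
Let $P=1$ and $R=3$. A monthly treatment $w$ acts on a quarterly outcome $y$, and a latent process confounds the two. Three quarterly instruments $x_1,x_2,x_3$ have no parents, point only to $w$, and depend on their own previous value. So $J_w=\Z/3$ and $J_y=J_{x_i}=\{0\}$. All other lags are arbitrary, and the model may have order one. Two of the three coordinates of each $S_{y,x_i}$ are missing, and $\kappa_{x_i}=1$. The three links $x_i\to w$ form a packing, and $X_1$ is empty. Hence $h$ is the unique solution of
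\[
S^{[0]}_{y,x_i}=h^{[0]}S^{[0]}_{w,x_i}+z^3\big(h^{[1]}S^{[2]}_{w,x_i}+h^{[2]}S^{[1]}_{w,x_i}\big),\qquad i=1,2,3.
\]
The same holds if the $x_i$ are instead childless and satisfy (F1), and share with $w$ a latent parent $u$ that has no further links. The three treks $x_i\leftarrow u\to w$ intersect, but they still form a packing.
\end{example}

\begin{remark}
Some condition on the lags of an incomplete instrument is needed. In the first setting of the example, remove all auto-dependencies of $w$ and of the $x_i$, and let $L_{x_i,w}=\{0\}$. Then $S_{w,x_i}\in\K_0$, and the displayed equations involve $h^{[0]}$ only, however many instruments there are.
\end{remark}

\subsection{Necessity of trek packings}
\begin{lemma}\label{lem:dim}
If $L_{w,y}$ is rich for every $w\in W$, then $\dim N_x=R-c_x$ for every $x\in X$.
\end{lemma}
\begin{proof}
This is clear if the sum defining $N_x$ is direct. Otherwise there are $u_v\in U_{v,x}$ with $\sum_vg_vu_v=0$ and $u_w\neq0$ for some $w\in W$. Let $\mu\in\K$. By Lemma \ref{lem:rich} and \eqref{eq:link}, and since $f_{y,y}\neq0$, some derivation sends $h_{w,y}$ to $\mu$ and annihilates the other entries of $h$. Applying it to the relation gives $\mu u_w=\sum_vg_v\,\partial u_v\in N_x$. Hence $N_x=\K$, which also forces $c_x=0$.
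\end{proof}

The candidates for $h$ left open by the instrumental equations are the vectors $h'$ for which there are $u_x\in\prod_{v\in W^+}U_{v,x}$ with
\begin{equation}\label{eq:cand}
(-h',1)\cdot(\sigma_x+u_x)=0\qquad(x\in X).
\end{equation}
We regard \eqref{eq:cand} as a polynomial system in the coordinates of $h'$ and of the $u_x$, to be solved over an algebraic closure of $\K_0$.

\begin{proposition}\label{prop:exact}
Suppose that $\kappa_x=c_x$ for all $x\in X$ and that $L_{w,y}$ is rich for all $w\in W$. If there is no trek packing, then \eqref{eq:cand} leaves infinitely many candidates.
\end{proposition}
\begin{proof}
Let $A$ violate \eqref{eq:cut}. By Lemma \ref{lem:trek}, the space $Z=\{\xi\in\K^W\mid\xi\cdot s_x=0\text{ for }x\in A\}$ has dimension $R(|W|-\rho(A,W))>c(X\setminus A)$. Restrict $h'$ to $h+Z$ and put $u_x=0$ for $x\in A$. This solves the equations of $A$. For $x\notin A$, restrict $u_x$ to a subspace that $u\mapsto g\cdot u$ maps isomorphically onto $N_x$. By Lemma \ref{lem:dim}, there remain $R|X\setminus A|$ scalar equations in
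\[
\dim Z+\sum_{x\notin A}(R-c_x)>R|X\setminus A|
\]
unknowns. So the solution $(h,0)$ lies on an irreducible curve of solutions. The vector $h'$ is not constant on this curve, because $h'=h$ forces all $u_x$ to vanish.
\end{proof}

On a particular graph, other entries of the spectrum may carry further information about $h$. We now show that they do not in the standard instrumental setting.

\begin{definition}[Confounded instrument graph]
A \emph{confounded instrument graph} has $P=1$ and vertex set $X\sqcup W\sqcup\{y\}\sqcup\Lambda$. Its links are an arbitrary set of links from $X$ to $W$, all links from $W$ to $y$, and the links $v\leftarrow l\to v'$, where $\Lambda$ contains one latent vertex $l$ for each unordered pair of distinct $v,v'\in W^+$. The lag sets of all links and all sets $L_{a,a}$ are rich.
\end{definition}

On such a graph, $X$ is admissible and $\kappa=c$. The following lemma is proved in Appendix \ref{app:conf}.

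\begin{lemma}\label{lem:conf}
On a confounded instrument graph, let $\xi\in\K^W$, and let $u_{w,x}\in\K$ be given for every link $x\to w$ from $X$ to $W$. Then there is a derivation with $\partial h=\xi$ and $\partial S_{w,x}=u_{w,x}$ for all these links, which annihilates the blocks $S_{X,X}$, $S_{X,W^+}$ and $S_{W^+,W^+}$.
\end{lemma}

\begin{theorem}\label{thm:converse}
Consider a confounded instrument graph with any observational structure on $X\cup W^+$. For $B\subseteq W$, let $X_B$ be the set of instruments with a link into $B$. The link functions $h_{w,y}$, $w\in W$, are all algebraically identifiable if and only if
\begin{equation}\label{eq:hall}
c(X_B)\geq R|B|\qquad\text{for every non-empty }B\subseteq W.
\end{equation}
They are rationally identifiable if all these inequalities are strict. If $W$ is completely observed, then \eqref{eq:hall} is necessary and sufficient for rational identifiability.
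\end{theorem}
\begin{proof}
Assume \eqref{eq:hall}. Hall's theorem matches $R$ copies of each $w$ into $c_x$ copies of each $x$ along the links $x\to w$, and the matched links form a trek packing. If the inequalities are strict, this remains possible after any one positive $c_x$ is lowered by one. If $W$ is completely observed, then $X_1$ is empty. All claims of sufficiency therefore follow from Theorem \ref{thm:main}.

Now let $B$ violate \eqref{eq:hall}, and consider the vectors $\xi\in\K^W$ supported on $B$. The condition $\xi\cdot s_x\in N_x$ is void for $x\notin X_B$. For $x\in X_B$, it amounts to $c_x$ linear equations by Lemma \ref{lem:dim}. As there are $R|B|$ unknowns, some $\xi\neq0$ satisfies all of them. Write
\[
\xi\cdot s_x=u_{y,x}-\sum_{w\in W}h_{w,y}u_{w,x},\qquad u_{v,x}\in U_{v,x}.
\]
If $x\not\to w$, then no trek joins $x$ and $w$, so $S_{w,x}=0$ and $u_{w,x}=0$. The derivation of Lemma \ref{lem:conf} thus satisfies $\partial S_{w,x}=u_{w,x}$ for all $w$ and $x$, and \eqref{eq:div} gives $\partial S_{y,x}=u_{y,x}$. It therefore annihilates every observed coordinate. Consequently it annihilates $\F$, and with it every element that is algebraic over $\F$. But $\partial h=\xi\neq0$.
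\end{proof}

\begin{example}\label{ex:boundary}
Take a confounded instrument graph with one treatment $w$ and $n$ instruments pointing to it. Let all non-latent processes be observed on the same set $J$. Each instrument has surplus $c=\max\{0,2|J-J|-R\}$. The effect is algebraically identifiable if and only if $nc\geq R$, and it is rationally identifiable if $nc>R$. So some number of instruments suffices exactly when more than half of the residue classes of lags are observed. The criterion of \cite{reiter} needs all of them.

For $R=4$ and $J=\{0,1\}$ we have $J-J=\{0,1,3\}$ and $c=2$. The effect is not algebraically identifiable for $n=1$, and it is rationally identifiable for $n\geq3$. For $n=2$, we show in Appendix \ref{app:two} that it has degree exactly two over $\F$. The slack in Theorem \ref{thm:main}(b) can therefore not be omitted.

On the same graph with $n=2$, the structure $J_w=\Z/4$, $J_y=\{0,1\}$, $J_{x_i}=\{0\}$ also has $c=2$, and here the effect is rationally identifiable. When there is no slack, rational identifiability is thus not determined by the graph and the capacities alone.
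\end{example}

\section{Discussion}\label{sec:disc}
\subsection{Summary}
An instrumental process remains useful when its cross-spectra are only partly observed. A flexible instrument contributes as many equations as are left once its missing coordinates have been eliminated. These contributions add up, subject only to the bottlenecks of the summary graph. If they amount to $R$ equations for each parent, the effects are determined up to finitely many choices, and one spare equation makes them rational in the observational spectrum. On confounded instrument graphs, the count is also necessary.

\subsection{Future work}
We have not classified rational identifiability in the case without slack. By Example \ref{ex:boundary}, such a classification must use more of the sampling pattern than the capacities record. For instruments with few lags, our capacities may be too small. It would also be useful to combine trek packings with the recursive steps of the half-trek criteria, and to find closed formulas and estimators when $X_1$ is non-empty. Finally, our negative results concern the frequency-wise notions of Definition \ref{def:id}. They do not exclude identification by methods that use a known order to pool all frequencies.

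\appendix
\section{The rank of a subspectrum}\label{app:trek}
\begin{proof}[Proof of Lemma \ref{lem:trek}]
Let $B,C\subseteq\V$ have the same size. We first show that $\det T_{C,B}\neq0$ if and only if there are $|C|$ disjoint directed paths from $C$ to $B$. Given such paths, set all coefficients that do not belong to their links to zero. Then $\det\Psi$ becomes $1$, and $T_{C,B}$ has exactly one non-zero entry in each row and column.

Conversely, Jacobi's identity gives $\det T_{C,B}=\pm\det\Psi_{\V\setminus B,\V\setminus C}/\det\Psi$. If this is non-zero, there is a bijection $\pi:\V\setminus B\to\V\setminus C$ with $\Psi_{a,\pi(a)}\neq0$ for all $a$. Start at each vertex of $C$ and apply $\pi$ until $B$ is reached. Since $\pi$ is injective and takes no value in $C$, this produces disjoint directed paths.

For $W'\subseteq W$ and $A'\subseteq A$ of equal size, the Cauchy--Binet formula gives
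\[
\det S_{W',A'}=\sum_{|C|=|A'|}\det T_{C,W'}\,\det T^*_{C,A'}\prod_{a\in C}\omega_a.
\]
The monomials in the $\omega_a$ are distinct. So the minor is non-zero exactly when some $C$ is linked by disjoint paths to $W'$, and also to $A'$. Such a pair of linkings is a system of $|A'|$ disjoint paths from $(A')^L$ to $(W')^R$ in the doubled graph.
\end{proof}

\section{Regarding flexible instruments}\label{app:scale}
\begin{proof}[Proof of Lemma \ref{lem:scale}]
Suppose (F1) holds, and let $E$ be the matrix unit at position $(x,x)$. By Lemma \ref{lem:rich}, there is a derivation with
\[
\partial\Omega=0,\qquad\partial\Psi=0,\qquad\partial\Psi^*=-\mu E\Psi^*.
\]
Then $\partial T=0$, $\partial h=0$ and $\partial T^*=-T^*(\partial\Psi^*)T^*=\mu T^*E$. Hence $\partial S=\mu SE$, as required.

Now let $x$ be autonomous, and put $\psi=1-\varphi_{x,x}$ and $q=\omega_x/(\psi\psi^*)$. Call $\omega_x$ and the $\phi_{x,x}(k)$ the \emph{private} parameters. Since $x$ has no parent, the only non-zero entry in column $x$ of $T$ is $T_{x,x}=1/\psi$. Moreover, the rows of $T$ other than row $x$, as well as $\psi$ times row $x$, are free of private parameters. Hence $\sigma_x=q\bar\sigma$, where $\bar\sigma$ is free of private parameters. So are the other $\sigma_{x'}$, because $T_{x,x'}=0$, and so is $h$, because $x\notin Y$. Every derivation in the private parameters is therefore local to $x$ and satisfies $\partial^k\sigma_x=(\partial^kq/q)\,\sigma_x$.

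Next, the elements
\begin{equation}\label{eq:basis}
1,\qquad z^j+z^{-j}\quad(1\leq j\leq R-1)
\end{equation}
form a basis of $\K$. Indeed, if $2j\neq R$, the elements with indices $j$ and $R-j$ have the coefficient vectors $(1,1)$ and $(z^{-R},z^R)$ with respect to the independent pair $z^j,z^{-j}$. They thus span the same plane as this pair. If $2j=R$, the element with index $j$ is $(1+z^{-R})z^j$.

The coordinates of $1/\psi$ and $1/\psi^*$ have the common denominator $\prod_{\zeta^R=1}\psi(\zeta z)\psi^*(\zeta z)$, which equals $1$ at $\varphi_{x,x}=0$. To prove that the families below are independent, it is therefore enough to check this at $\varphi_{x,x}=0$.

Under (F2), the derivations $\omega_x\,\partial/\partial\omega_x$ and $\partial/\partial\phi_{x,x}(j)$, $1\leq j\leq R-1$, give $\partial q/q=1$ and $\partial q/q=z^j/\psi+z^{-j}/\psi^*$. At $\varphi_{x,x}=0$, these are the elements \eqref{eq:basis}. So they form a basis, and a suitable combination of the derivations has $\partial q/q=\mu$. This completes (i).

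For (ii), take $\partial=\partial/\partial\phi_{x,x}(1)$ and $\mu_k=\partial^kq/q$. Expanding $1/((1-\phi z)(1-\phi/z))$ in powers of $\phi$ shows that $\mu_k$ becomes $k!\,(z^k+z^{k-2}+\dots+z^{-k})$ at $\varphi_{x,x}=0$. For $k\in[0,R-1]$, these elements arise from \eqref{eq:basis} by an invertible triangular transformation.
\end{proof}

\section{Derivations on confounded instrument graphs}\label{app:conf}
\begin{proof}[Proof of Lemma \ref{lem:conf}]
For each vertex $b$, put $f_b=1/(1-\varphi_{b,b})$ and $S^{\mathrm I}_b=\omega_bf_bf_b^*$. Let $H$ be the matrix with zero diagonal and $H_{a,b}=\varphi_{a,b}f_b$ for $a\neq b$. By Lemma \ref{lem:rich}, a derivation that annihilates $\Omega$ and $\varphi^*$ can take arbitrary values on all $f_b$ and on all $H_{a,b}$ with $a\to b$. We choose
\[
\partial f_a=0\quad(a\in X\cup\Lambda),\qquad\partial H_{w,y}=\xi_w,\qquad\partial H_{x,w}=u_{w,x}/S^{\mathrm I}_x.
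\]
Since $S_{w,x}=H_{x,w}S^{\mathrm I}_x$, this gives the prescribed values. Each entry in row $x\in X$ of $S$ equals $f_x\omega_xT^*_{x,v}$, and is thus annihilated.

It remains to treat $S_{W^+,W^+}=Q^\top\Sigma Q^*$, where $Q=(I-H_{W^+,W^+})^{-1}$ and
\[
\Sigma_{v,v'}=\sum_{a\in X\cup\Lambda}H_{a,v}S^{\mathrm I}_aH^*_{a,v'}+\delta_{v,v'}S^{\mathrm I}_v.
\]
Let $l$ be the latent vertex of the pair $\{v,v'\}$. The free value $\partial H_{l,v}$ occurs in exactly one off-diagonal entry of $\partial\Sigma$, namely $\partial\Sigma_{v,v'}$, and its coefficient $S^{\mathrm I}_lH^*_{l,v'}$ is non-zero. So the off-diagonal entries of $\partial\Sigma$ can be prescribed. The free values $\partial f_v$, $v\in W^+$, then allow us to prescribe the diagonal. Choosing $\partial\Sigma=-Q^{-\top}(\partial Q^\top)\Sigma$ gives $\partial S_{W^+,W^+}=0$.
\end{proof}

\section{An effect of degree two}\label{app:two}
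We treat the case $R=4$, $J=\{0,1\}$ and $n=2$ of Example \ref{ex:boundary}. Put $p_i=z^{-2}S_{w,x_i}$ and $r_i=z^{-2}S_{y,x_i}=hp_i$. The missing coordinates are $a_i=\ell(r_i)$ and $b_i=\ell(p_i)$, while $\bar r_i=r_i-a_i$ and $\bar p_i=p_i-b_i$ lie in $\F$. We have
\begin{align}
a_i-b_ih&=h\bar p_i-\bar r_i\qquad(i=1,2),\label{eq:ab}\\
(\bar r_1+a_1)(\bar p_2+b_2)&=(\bar r_2+a_2)(\bar p_1+b_1).\label{eq:cross}
\end{align}
Since $h\notin\K_0$, Equation \eqref{eq:ab} expresses $a_i$ and $b_i$ rationally in the coordinates of $h$, $\bar p_i$ and $\bar r_i$.

Let $\E$ be generated over $\R(z^4)$ by all coordinates of the three blocks in Lemma \ref{lem:conf}. Let $\E_1\supseteq\F_0$ be obtained from $\E$ by adjoining the twelve coordinates with indices $1,2,3$ of $\bar p_1,\bar p_2,\bar r_1,\bar r_2$. By Lemma \ref{lem:conf}, derivations that annihilate $\E$ take arbitrary values on the twelve coordinates of $h,p_1,p_2$. These are therefore algebraically independent over $\E$. By ($\dagger$) and \eqref{eq:ab}, they are algebraic over $\E_1$. Comparing transcendence degrees shows that the twelve generators of $\E_1$ are algebraically independent over $\E$ as well.

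Regard \eqref{eq:cross} as four scalar equations in $(a_1,b_2,a_2,b_1)$. Those with indices $1,2,3$ are affine linear, with coefficient columns $\bar p_2,\bar r_1,-\bar p_1,-\bar r_2$. This is a $3\times4$ matrix of independent indeterminates, so the solutions form a line, which we parameterize over $\F_0$ by $\tau$. The equation with index $0$ is
\[
a_1b_2-a_2b_1=\ell(\bar r_2\bar p_1-\bar r_1\bar p_2).
\]
The kernel of a generic $3\times4$ matrix can be specialized to any direction, so the form $a_1b_2-a_2b_1$ does not vanish on it. On the line, the last equation thus becomes $\chi(\tau)=0$ for some $\chi\in\F_0[\tau]$ of degree two. It follows that $h=(\bar r_1+a_1)/(\bar p_1+b_1)$ has degree at most two over $\F$.

To see that $\chi$ is irreducible over $\E_1$, let $\mathcal A$ be the polynomial ring over $\E$ in sixteen indeterminates, standing for the coordinates of $p_1,p_2,r_1,r_2$, modulo the four equations \eqref{eq:cross}. Over an algebraic closure of $\E$, evaluate these four cubic polynomials at the four fourth roots of $z^4$. This is an invertible linear change of variables, and it turns the equations into four $2\times2$ determinants in disjoint sets of variables. These generate a prime ideal, so $\mathcal A$ is a domain. Inverting all non-zero polynomials in the twelve indeterminates with indices $1,2,3$ yields the non-zero ring $\E_1[\tau]/(\chi)$, which is hence a domain too. So $\chi$ is irreducible over $\E_1$.

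If $h$ were in $\F$, then \eqref{eq:ab} would put the $a_i$ and $b_i$ in $\F_0\subseteq\E_1$, and $\chi$ would have a root there. Hence $h$ has degree exactly two over $\F$.

\end{document}
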